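# A CURE FOR PATHOLOGY ON RANDOMLY PERTURBED GAME TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nau showed that deeper minimax search can lead to decisions no better than guesses. This paper shows that a little randomness in the game, together with a small change in the search, removes this behavior on trees of every shape.

Take any finite zero-sum game tree, and let each unforced move add an independent Laplace bonus of scale $\kappa>0$ to the payoff. Suppose the evaluation errors are unbiased, Gaussian or bounded, of any size $\sigma$, and independent of one another and of the game. If each line is scored by the average of the evaluations along it, a depth $d$ search estimates the value of the perturbed game with mean squared error at most $(1+o(1))\sigma^2/d$. With a weighted average, it misses the best move with probability at most $\min\{1,3\sigma/(\kappa\sqrt d)\}$. Neither bound involves the branching factor or the original payoffs. In the worst case, no procedure improves the first bound asymptotically, or the second by more than a constant factor. Ordinary minimax can remain pathological on such games.

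## I INTRODUCTION

A program that cannot search a game to its end must act on estimated values. Nau [13] and Beal [4] discovered that backing up such estimates from a greater depth can make the decision worse. Nau's proof concerned a family of very regular trees. He suggested that most game trees share the tendency, and he pointed to their irregularity as the obstacle to a general theory. This leaves a basic question. Under what conditions, not depending on the shape of the tree, can deep search turn a poor evaluation function into good decisions?

The known answers are partial. Large constant branching factors cause pathology under fairly general conditions [15]. Pathology can be avoided when early terminal positions are frequent enough [17], or when winning moves are seldom unique and errors are rare [19]. Experiments favor games whose payoff accumulates move by move [14], and real-valued evaluations [12]. They single out branching factor, similarity of nearby values, and coarseness of the evaluation as the main influences [16]. Rigorous work on accumulating payoffs [2, 6] studies the value of the game on regular trees with identically distributed increments. The bias caused by selecting among noisy estimates is studied in [5, 18].

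The closest earlier result is that of Althöfer [1]. His incremental negamax algorithm uses the evaluations of interior nodes as well as those at the search frontier. It reduces the error probability with depth when errors are independent and sufficiently unlikely. The procedure studied here uses the same idea: it scores a line by averaging the evaluations along it. A geometrically weighted version appears in reinforcement learning [8]. We claim novelty for the theorems, not for the procedure.

The mean of $d$ errors along one fixed line has size $\sigma/\sqrt d$. A search, however, chooses among exponentially many lines, and it favors those with misleading errors. On a $b$-ary tree with Gaussian errors, some lines have mean error of order $\sigma\sqrt{\ln b}$, however large $d$ is. Our main result is that this selection costs asymptotically nothing once each move has a small random effect on the payoff. Searching to depth $d$ is then as good as evaluating the root $d$ times independently. This holds for every tree and every error size.

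Perturbing an arbitrary instance is the method of smoothed analysis [20], which has been applied to the running time of game solvers [11]. Our proof also borrows two familiar ideas. Selection bias can be controlled through the slope of a log density [7], and exponentially tailed perturbations make the identity of a maximum stable [10].

Section II describes the model, Section III states the results, Section IV proves them, and Section V discusses their scope.

## II THE MATHEMATICAL MODEL

**Games.** A game is a fixed finite tree with root $o$ and with real, possibly random, payoffs at its terminal nodes. The value $V_v$ of any other node $v$ is a nondecreasing function $f_v$ of the values of its children, where

$$f_v(ax+t\mathbf 1)=af_v(x)+t\qquad(a>0,\ t\in\mathbb R).\tag{1}$$

Max and min nodes, in any arrangement, satisfy (1). So do chance nodes, and nodes at which the players move simultaneously, where $f_v$ is the value of a matrix game.

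Write $|v|$ for the depth of $v$, and fix a search depth $d\ge1$. Lines that end earlier are extended by forced moves. Let $F$ be the set of nodes of depth $d$. For $x\in\mathbb R^F$, let $V_v(x)$ be the value backed up to $v$ from $x$. Thus $V_v=V_v(z)$, where $z$ lists the true values on $F$. Let $\mathbf 1_v\in\mathbb R^F$ be the indicator of the members of $F$ in the subtree at $v$.

**Smoothness.** The game is *$\kappa$-smooth* if $z$ has a density $\pi$ such that

$$\pi(x+t\mathbf 1_v)\le e^{|t|/\kappa}\pi(x)\qquad\text{for all }x,\ t,\text{ and }|v|\le d.\tag{2}$$

Such a density is positive and continuous.

The main example is a *perturbed game*. Start with any game. Give each node that has a sibling an independent bonus $\xi_v$ with density $e^{-|x|/\kappa}/(2\kappa)$, and give the root one as well. Add each bonus to all payoffs in the subtree at its node.

Then $z=z^0+\sum_{|v|\le d}\xi_v\mathbf 1_v$, where the sum is over nodes with bonuses and $z^0$ is independent of these bonuses. Every vector $\mathbf 1_v$, and in particular every coordinate vector, occurs in the sum. Hence $z$ has a continuous density, and shifting one bonus proves (2). The root bonus is only a convenience: it affects neither the errors nor the decisions in Theorem 1.

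**Evaluations.** Except in Theorem 4, the evaluation function returns $e(v)=V_v+\varepsilon_v$. The errors have mean zero and are independent of one another and of the game. They have *size $\sigma$*, meaning that $\Lambda_v(\lambda)=\ln E e^{\lambda\varepsilon_v}$ is finite and $\Lambda_v''\le\sigma^2$ everywhere. This covers Gaussian errors of variance at most $\sigma^2$, and errors confined to an interval of length $2\sigma$. Different nodes may have different error distributions. Evaluating a node again returns the same number.

**The procedure.** Choose weights $w_1,\dots,w_d\ge0$ with sum 1 and $w_d>0$. Give the frontier node at the end of the line $o=v_0,v_1,\dots,v_d$ the score

$$\sum_{k=1}^d w_k\,e(v_k).$$

Back these scores up in the usual way, and call the results $Y_v$. We call this *line averaging*. The score is a running sum, so on max and min nodes alpha-beta pruning applies unchanged.

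If $o$ is a max node, the procedure moves to the child $c$ with the largest $Y_c$. Let $D$ be the probability that this child has the largest true value. Probabilities are taken over both the game and the errors.

## III RESULTS

Put $T_k=w_k+\dots+w_d$ and $T_0=1$, and define

$$s^2=\sigma^2\sum_{k=1}^d w_k^2,\qquad \beta=\frac{\sigma^2}{\kappa}\sum_{k=1}^d w_k^2\Big(\frac1{T_k}-\frac12\Big).$$

**Theorem 1.** For every $\kappa$-smooth game with errors of size $\sigma$, and every real $\lambda$,

$$E\,e^{\lambda(Y_o-V_o)}\le e^{|\lambda|\beta+\lambda^2s^2/2}.\tag{3}$$

In particular, $E|Y_o-V_o|\le\beta+s\sqrt{2\ln2}$. If the root is a max node, then also

$$1-D\le\frac{\beta+s\sqrt{2\ln2}}{\kappa}.\tag{4}$$

Direct summation gives the following bounds for three choices of weights.

| Weights | $s^2$ at most | $\beta$ at most |
|---|---|---|
| minimax: $w_d=1$ | $\sigma^2$ | $\sigma^2/(2\kappa)$ |
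| equal: $w_k=1/d$ | $\sigma^2/d$ | $\sigma^2(1+\ln d)/(\kappa d)$ |
| tapered: $w_k=\frac{2(d-k+1)}{d(d+1)}$ | $4\sigma^2/(3d)$ | $4\sigma^2/(\kappa d)$ |

**Corollary.** Under the same hypotheses, equal weights give

$$E(Y_o-V_o)^2\le(1+o(1))\,\sigma^2/d\qquad(d\to\infty),$$

where the $o(1)$ term depends only on $d$ and $\sigma/\kappa$. Tapered weights give

$$E|Y_o-V_o|\le\frac{1.4\,\sigma}{\sqrt d}+\frac{4\sigma^2}{\kappa d},\qquad 1-D\le\frac{3\sigma}{\kappa\sqrt d}.$$

Thus the probability of a correct decision tends to 1, uniformly over all trees and however far away the end of the game may be. The next theorem shows that these rates cannot be improved in general.

**Theorem 2.** Consider any procedure, possibly randomized, that knows $\kappa$, $\sigma$ and the tree, and sees all evaluations to depth $d$. Take its worst case over perturbed games with alternating max and min nodes, at most two moves per node, and $N(0,\sigma^2)$ errors. There is an absolute constant $c>0$ such that

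(a) its mean squared error in estimating $V_o$ is at least $\sigma^2/(d+1)$;

(b) its mean absolute error is at least $c\big(\sigma/\sqrt d+\min\{\sigma,\sigma^2/(\kappa d)\}\big)$;

(c) its probability of a wrong move is at least $c\min\{1,\sigma/(\kappa\sqrt d)\}$.

The estimate $e(o)$ alone has mean absolute error at most $\sigma$. So (b) and the Corollary determine the best possible worst-case error, up to a constant factor, for all $d$, $\sigma$ and $\kappa$. Search can guarantee an error much smaller than $\sigma$ precisely when $d$ is large compared with both 1 and $\sigma/\kappa$. In particular, the perturbation cannot be dispensed with.

The first row of the table has a consequence for ordinary minimax. If $\sigma$ is small compared with $\kappa$, its decisions are good at every depth and every branching factor. If $\sigma$ is large, this fails badly.

**Theorem 3.** For every $\delta>0$ there are $\kappa$, $\sigma$ and $b$, and arbitrarily long perturbed games with at most $b$ moves per node and $N(0,\sigma^2)$ errors, with the following property. Ordinary minimax has $D\ge1-\delta$ at depth 1, and $D\le\delta$ at every depth $d\ge3$ short of the end of the game.

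Nau's evaluation functions have the finite range $\{0,\dots,r\}$. Line averaging also works with such a range, even $r=1$, if branching is bounded and the evaluation becomes reliable in very lopsided positions. Here the bonuses may be Gaussian or uniform, and the errors may depend on the game.

**Theorem 4.** Let every nonterminal node be a max or min node with at most $b$ children. Perturb any game by independent bonuses on its unforced moves, with densities bounded by $\varphi$. Let $e$ take values in $\{0,\dots,r\}$. Suppose that, given the game, the evaluations along any one line are independent and $Ee(v)=m(V_v)$, where $m$ is continuous and strictly increasing with limits $0$ and $r$. Then, with equal weights, for every $\eta>0$,

$$\Pr\big(|Y_o-m(V_o)|>\eta\big)\le Ce^{-cd},$$

where $C,c>0$ depend only on $\eta,b,\varphi,r,m$. If the root is a max node, then for each fixed $M$ the probability that $|V_o|\le M$ and the chosen move is wrong tends to 0, uniformly over these games.

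## IV PROOFS

### A. Two lemmas

Let $A$ be line averaging without errors:

$$(Ax)_{v_d}=\sum_{k=1}^d w_kV_{v_k}(x).$$

This map is nonlinear, and it destroys any independence the bonuses had. The key fact is that it preserves the root value and enough of the smoothness.

**Lemma 1.** We have $V_v(Az)=V_v$ for $|v|\le1$. The vector $Az$ has a positive density $q$ satisfying

$$q(x+t\mathbf 1_v)\le e^{K_{|v|}|t|}q(x),\qquad K_k=\frac1\kappa\Big(\frac2{T_k}-1\Big).$$

*Proof.* We claim that along each line

$$V_{v_j}(Ax)=V_o(x)+\sum_{k=1}^jT_k\big(V_{v_k}(x)-V_{v_{k-1}}(x)\big).\tag{5}$$

For $j=d$ this is summation by parts. Suppose it holds for the children of $v_j$. Their new values are then obtained from their old values by one common increasing affine map, so (1) gives (5) at $v_j$. Since $T_1=1$, the first assertion follows.

Thus $A$ fixes the root value and multiplies by $T_k$ each difference between a depth $k$ node and its parent. The same induction works with any positive multipliers. Hence $A$ is invertible, and its inverse uses the multipliers $1/T_k$. Collecting terms gives

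$$A^{-1}x=\frac{x}{T_d}-\sum_{|v|<d}\alpha_{|v|}V_v(x)\mathbf 1_v,\qquad \alpha_j=\frac1{T_{j+1}}-\frac1{T_j}\ge0.\tag{6}$$

Next we show that $A$ multiplies Lebesgue measure by a constant. For a node $v$ and a number $a>0$, consider the map that replaces each coordinate $x_i$ below $v$ by $V_v(x)+a(x_i-V_v(x))$. It multiplies the parent-child differences within the subtree by $a$. It changes no other difference, and it fixes the root value. Therefore $A$ is the composition of these maps over all $|v|<d$, with $a=T_{|v|+1}/T_{|v|}$.

Write the $n$ coordinates below $v$ as $y\mathbf 1+\bar x$, where the first coordinate of $\bar x$ is zero. The map becomes

$$(y,\bar x)\mapsto\big(y+(1-a)V_v(\bar x),\ a\bar x\big).$$

By Fubini's theorem it multiplies measure by $a^{n-1}$. It follows that $Az$ has density $q(x)=\text{const}\cdot\pi(A^{-1}x)$.

Finally, let $|v|=k$ and add $t\mathbf 1_v$ to $x$. Values in the subtree at $v$ change by $t$. The value at each proper ancestor $v_j$ changes by some $\delta_j$ with $|\delta_j|\le|t|$. No other value changes. By (6), the change in $A^{-1}x$ is

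$$\frac t{T_k}\mathbf 1_v-\sum_{j<k}\alpha_j\delta_j\mathbf 1_{v_j}.$$

The absolute values of these coefficients sum to at most $|t|(2/T_k-1)$. Applying (2) to each term completes the proof. ∎

**Lemma 2.** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent mean-zero errors of size $\sigma$. Let $\psi$ be $\theta_i$-Lipschitz in its $i$th argument, for each $i$. Then for all real $a_1,\dots,a_n$,

$$\frac{E\,e^{\psi(\varepsilon)+\sum a_i\varepsilon_i}}{E\,e^{\psi(\varepsilon)}}\le\exp\Big(\sigma^2\sum_i\big(\theta_i|a_i|+a_i^2/2\big)\Big).$$

*Proof.* First let $n=1$ and $a\ge0$. The function $e^{\psi(x)-\theta x}$ is nonincreasing and $e^{ax}$ is nondecreasing. They therefore have nonpositive covariance under the law of $\varepsilon$ reweighted by $e^{\theta x}$. This bounds the ratio by $e^{\Lambda(\theta+a)-\Lambda(\theta)}$. Now use $\Lambda'(x)\le\sigma^2x$ for $x\ge0$. The case $a<0$ follows by reflection.

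For general $n$, apply this inequality to $\varepsilon_n$ with the other errors held fixed. This removes $a_n\varepsilon_n$ from the numerator at the stated cost. Repeat for each of the other coordinates. ∎

### B. Proof of Theorem 1

We introduce the errors gradually. Put

$$N=\sum_{1\le|v|\le d}w_{|v|}\varepsilon_v\mathbf 1_v,\qquad U_t=Az+tN\quad(0\le t\le1).$$

Then $U_1$ is the vector of scores, so $V_o(U_1)=Y_o$. By Lemma 1, $V_o(U_0)=V_o$.

*The value.* The function $V_o(\cdot)$ is nondecreasing and commutes with adding constants. It is therefore 1-Lipschitz in the maximum norm, and differentiable almost everywhere. Its gradient, where defined, is a probability vector. Put $p_v(x)=\langle\nabla V_o(x),\mathbf 1_v\rangle$. These numbers are nonnegative and sum to 1 on each level of the tree.

Each $U_t$ has a density. By Fubini's theorem, almost surely the gradient exists at $U_t$ for almost every $t$. Hence

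$$Y_o-V_o=\int_0^1Z_t\,dt,\qquad Z_t=\sum_{1\le|v|\le d}w_{|v|}\,p_v(U_t)\,\varepsilon_v .$$

Condition on $U_t=x$. This fixes the numbers $p_v$. The conditional law of the errors is their original law reweighted by $q(x-tN)$. By Lemma 1, the logarithm of this weight is $tw_kK_k$-Lipschitz in $\varepsilon_v$ when $|v|=k$.

Apply Lemma 2 with $a_v=\lambda w_{|v|}p_v(x)$. On each level $\sum p_v=1$ and $\sum p_v^2\le1$. Also $\sigma^2\sum_k w_k^2K_k=2\beta$. We obtain

$$E\,e^{\lambda Z_t}\le e^{2t\beta|\lambda|+\lambda^2s^2/2}.\tag{7}$$

By Jensen's inequality,

$$E\,e^{\lambda(Y_o-V_o)-\beta|\lambda|}\le\int_0^1E\,e^{\lambda Z_t-2t\beta|\lambda|}\,dt\le e^{\lambda^2s^2/2},$$

which is (3).

For $\lambda>0$ we have $e^{\lambda E|Z_t|}\le Ee^{\lambda Z_t}+Ee^{-\lambda Z_t}$. Taking $\lambda=\sqrt{2\ln2}/s$ in (7) gives $E|Z_t|\le2t\beta+s\sqrt{2\ln2}$. Therefore

$$E|Y_o-V_o|\le\int_0^1E|Z_t|\,dt\le\beta+s\sqrt{2\ln2}.\tag{8}$$

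*The decision.* We may assume that the root has at least two children. For each child $c$ put $y_c(t)=V_c(U_t)$, and let $y(t)=\max_cy_c(t)=V_o(U_t)$. Each $y_c$ is $\|N\|_\infty$-Lipschitz. Call the maximizing child the leader.

Adding a multiple of $\mathbf 1_c$ to $Az$ shifts the whole function $y_c$ and leaves the others unchanged. So ties between different children at fixed times have probability zero. Since $y_c(0)=V_c$, the decision is wrong only if the leaders at times 0 and 1 differ.

Divide $[0,1]$ into intervals of length $\delta$. For one such interval $[t,t']$, replace $y_c(t)$ by $y_c(t')$ one child at a time. At the step for $c$, let $B_c$ be the largest current entry of the other children, and put

$$G_c=\max\{y_c(t),y_c(t')\}-B_c,\qquad \Delta_c=|y_c(t')-y_c(t)|.$$

The leader changes at this step only if $0\le G_c\le\Delta_c$.

Condition on the errors and on the component of $Az$ orthogonal to $\mathbf 1_c$. This fixes $\Delta_c$ and $B_c$. By Lemma 1, the conditional density of $G_c$ has a logarithm that is Lipschitz with constant $K_1=1/\kappa$. So, conditionally,

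$$\Pr(G_c>\Delta_c)\ge e^{-\Delta_c/\kappa}\Pr(G_c\ge0).$$

The step therefore changes the leader with probability at most $\kappa^{-1}E[\Delta_c\,1\{G_c\ge0\}]$.

If $G_c\ge0$, then $y_c\ge y-2\delta\|N\|_\infty$ throughout $[t,t']$. Also $\Delta_c\le\int_t^{t'}|y_c'|$. Summing over steps and intervals gives

$$1-D\le\frac1\kappa\,E\int_0^1\sum_c|y_c'(\tau)|\;1\{y_c(\tau)\ge y(\tau)-2\delta\|N\|_\infty\}\,d\tau .$$

Let $\delta\to0$. Each summand is bounded by the integrable variable $\|N\|_\infty$. Almost everywhere the leader is unique, and the sum tends to $|y'(\tau)|=|Z_\tau|$. Dominated convergence and (8) give (4). ∎

*Proof of the Corollary.* Put $X=Y_o-V_o$. By (3), for $a>0$,

$$1+\frac{a^2EX^2}{2s^2}\le E\cosh(aX/s)\le e^{a\beta/s+a^2/2}.$$

With equal weights, $s^2=\sigma^2/d$ and $\beta/s\le(\sigma/\kappa)(1+\ln d)/\sqrt d$. Let $d\to\infty$ and then $a\to0$ to obtain the first assertion.

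With tapered weights, (8) gives the bound on $E|X|$. Inequality (4) gives $1-D\le1.4x+4x^2$, where $x=\sigma/(\kappa\sqrt d)$. This is at most $3x$ when $x\le1/3$. For larger $x$ there is nothing to prove. ∎

*Remark.* Errors may also be inherited along lines. Suppose $\varepsilon_{v_k}=\sum_{i=1}^k\rho^{k-i}\zeta_{v_i}$, where $0\le\rho<1$ and the $\zeta_v$ satisfy the assumptions of Section II. For equal or tapered weights, $N=\sum a_{|v|}\zeta_v\mathbf 1_v$ with $0\le a_k\le w_k/(1-\rho)$. The same proof then gives Theorem 1 with $\sigma/(1-\rho)$ in place of $\sigma$.

### C. Proof of Theorem 2

In each example, play continues past depth $d$ by forced moves.

**(a)** Let the game be one forced line with an unknown payoff, and reveal the root bonus. The task is to estimate a normal mean from $d+1$ observations. The classical minimax risks for this problem are $\sigma^2/(d+1)$ for squared error and $\sigma\sqrt{2/(\pi(d+1))}$ for absolute error. This proves (a) and gives the first term of (b).

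**(b)** For the second term we hide a valuable line, using the second moment method for hidden paths [3]. Let $h$ be the least even integer with $h\ge6(48\kappa d/\sigma)^2$. Then $\sigma/\sqrt h$ is at least a constant multiple of $\min\{\sigma,\sigma^2/(\kappa d)\}$. It suffices to prove a lower bound of order $\sigma/\sqrt h$. If $h>d$, the first term already does so. Assume $h\le d$.

Give Max two moves at each of the depths $0,h,2h,\dots$ less than $d$, and make all other moves forced. There are $2^n$ lines, where $n=\lceil d/h\rceil\le2d/h$. Put $a=\sigma/\sqrt{6h}$. The choice of $h$ ensures that $a\ge24\kappa n$. Consider two hypotheses about the original game:

- Under $H_0$, all payoffs are 0.
- Under $H_1$, one uniformly chosen line $\omega$ pays $a$, and the others pay 0.

Reveal all bonuses, and subtract the root bonus from all values. Since $Ee^{\xi/(2\kappa)}=4/3$, the probability that the bonuses on some line total more than $6\kappa n$ in absolute value is at most

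$$2\cdot2^n(4/3)^ne^{-3n}<0.3.$$

Fix bonuses for which this does not happen. Then $V_o\le a/4$ under $H_0$, and $V_o\ge3a/4$ under $H_1$.

The payment on $\omega$ changes the true node values to depth $d$ by a vector $\mu_\omega$, supported on $\omega$, with entries in $[0,a]$. Let two independent lines $\omega,\omega'$ agree in their first $J$ choices, with $J$ maximal. They share at most $h(J+1)$ nodes to depth $d$, and $\Pr(J\ge j)\le2^{-j}$. The likelihood ratio $R$ of the evaluations therefore satisfies

$$E_0R^2=E\,e^{\langle\mu_\omega,\mu_{\omega'}\rangle/\sigma^2}\le E\,e^{(J+1)/6}\le\sum_{j\ge0}2^{-j-1}(1.2)^{j+1}=\tfrac32 .$$

The total variation distance between the hypotheses is at most $\frac12\sqrt{E_0R^2-1}<\frac12$. If the hypotheses are equally likely, any estimate falls on the wrong side of $a/2$ with probability at least $1/4$, and it then errs by at least $a/4$. Averaging over the bonuses, the mean absolute error is at least $0.7a/16$. The same bound must hold for at least one of the original games.

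**(c)** Give the root two moves, each followed by a forced line with original payoff 0. Reveal the root bonus and the unordered pair of the two other bonuses. Let $g$ be the absolute difference of that pair.

The two assignments of bonuses to moves are equally likely. They give Gaussian observations whose means are at distance $g\sqrt{2d}$. So any procedure errs with probability at least $\Phi(-g\sqrt{d/2}/\sigma)$, where $\Phi$ is the standard normal distribution function. This is at least $\Phi(-1)$ when $g\le\sigma/\sqrt d$. The difference of two standard Laplace variables has a density bounded below on $[-1,1]$. Hence that event has probability at least a constant times $\min\{1,\sigma/(\kappa\sqrt d)\}$. ∎

### D. Proof of Theorem 3

The root has two moves. The first starts a forced line with original payoff $\kappa\ln(b/2)+\sigma^2/(4\kappa)$. The second leads, after a forced reply, to a max node with $b$ moves. Each of these starts a forced line with original payoff 0. All lines have the same arbitrary length.

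As $x\to\infty$, dominated convergence gives

$$\Pr(\xi+\varepsilon>x)\sim\tfrac12e^{-x/\kappa}e^{\sigma^2/(2\kappa^2)},$$

whereas $\Pr(\xi>x)=\frac12e^{-x/\kappa}$. Consequently, as $b\to\infty$, both

$$\frac{\max_{i\le b}\xi_i-\kappa\ln(b/2)}\kappa\qquad\text{and}\qquad\frac{\max_{i\le b}(\xi_i+\varepsilon_i)-\kappa\ln(b/2)-\sigma^2/(2\kappa)}\kappa$$

converge in distribution to the standard Gumbel law.

Up to random terms of order $\kappa+\sigma$, the first move is thus better by $\sigma^2/(4\kappa)$, and it appears so at depth 1. At each depth $d\ge3$ it appears worse by the same amount, and the law of the comparison does not depend on $d$. Choose $\sigma/\kappa$ large, and then $b$ large. ∎

### E. Proof of Theorem 4

Divide $e$ and $m$ by $r$. By symmetry between the players, it suffices for the first assertion to bound $\Pr(Y_o<m(V_o)-2\eta)$, for $0<\eta<1$. Choose $\delta>0$ with $2b(r\delta)^\eta\le1/e$. Then choose $L>0$ with $m(-L)\le\eta$ and $m(L)\ge1-\delta$. If $V_o<-L$ there is nothing to prove, since $Y_o\ge0$.

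Designate a best move at every node, and let Max always play it. Then $Y_o$ is at least the smallest score of a line consistent with this strategy. On such a line the true values never decrease. Split the line into an initial part, where $V_v\le L$, and a final part, where $V_v>L$.

*Final parts.* Given the game, a node with $V_v>L$ has $e(v)\ne1$ with probability at most $r\delta$. The probability that some line has at least $\eta d$ such exceptional nodes is at most $b^d2^d(r\delta)^{\eta d}\le e^{-d}$.

*Initial parts.* Call a node *close* if two of its children have values within $\gamma$ of each other. Given all bonuses deeper than its children, a node is close with probability at most $b^2\varphi\gamma$. Those bonuses determine which deeper nodes are close. So for any $\alpha>0$ we can choose $\gamma>0$ such that

$$\Pr(\text{some line has at least }\alpha d\text{ close nodes of depth less than }d)\le(2b)^d(b^2\varphi\gamma)^{\alpha d}\le e^{-d}.$$

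Suppose this event does not occur. Along an initial part the value rises by at most $2L$. Each departure from the designated move either occurs at a close node or raises the value by more than $\gamma$. The number of possible initial parts is therefore at most

$$(d+1)\sum_{i\le\alpha d+2L/\gamma}\binom di b^i\le Ce^{\eta^2d},$$

provided $\alpha$ was chosen small enough in terms of $\eta$ and $b$.

Hoeffding's inequality [9] says that a sum of at most $d$ independent $[0,1]$-valued variables falls $\eta d$ below its mean with probability at most $e^{-2\eta^2d}$. Apply it to each initial part, given the game. Outside an event of probability $Ce^{-\eta^2d}$, none falls short by $\eta d$.

On the initial part $m(V_v)\ge m(V_o)$. On the final part $e(v)=1$ with fewer than $\eta d$ exceptions. Every line under consideration therefore has score at least $m(V_o)-2\eta$. This proves the first assertion.

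Now apply that assertion, with depth $d-1$, to each child $c$ of the root. It shows that $\max_c|Y_c-m(V_c)|\to0$ in probability, uniformly over the games. For any $\gamma>0$, the root is close with probability at most $b^2\varphi\gamma$. If it is not close and $|V_o|\le M$, then $m(V_c)$ for the best child exceeds that for every other child by at least

$$\min_{|x|\le M}\big(m(x)-m(x-\gamma)\big)>0.$$

Let $d\to\infty$ and then $\gamma\to0$. ∎

## V CONCLUSIONS

Nau's suspicion of a widespread pathological tendency finds some support in Theorem 3: random perturbation alone does not protect minimax. But on smooth games with unbiased independent errors, the fault lies with the decision procedure. No shape of tree, branching factor, or error size prevents deep line averaging from finding the best move, and its worst-case rate is the best possible.

The results have definite limits. They concern the perturbed game, whose value may be far from that of the original, because small bonuses accumulate. They bound the error at each depth but do not say that every extra ply helps. Condition (2) excludes Gaussian bonuses, for which only Theorem 4 is proved. Finally, averaging cannot remove an error that persists unchanged along a whole line.

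It remains open whether the rate $\sigma/\sqrt d$ survives when the errors depend on the game, or when many lines lead to the same position.
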